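# Evolving DNF Formulae in Almost Polynomial Time under Unknown Smoothed Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An evolutionary mechanism has a *uniform setup* if it is not told the underlying distribution. Diochnos (2021) gave such a mechanism for monotone conjunctions under a one-parameter family of product distributions. We give one for DNF formulae, with Valiant's Boolean loss, when all $n$ parameters of the product distribution are unknown. We work in the smoothed model: the parameters are bounded away from 0 and 1, and after the target is fixed they receive independent uniform perturbations of constant size. Outside an arbitrarily small constant fraction of the perturbations, an $s$-term DNF evolves to accuracy $\varepsilon$ with resources $\mathrm{poly}(n)\cdot(s/\varepsilon)^{O(\log\log(s/\varepsilon))}$. In the same setting, DNFs of width $O(\log n/\log\log n)$ and arbitrary size evolve with polynomial resources. The mechanisms use randomized Boolean hypotheses. They come, through Feldman's simulation, from a correlational query algorithm that finds approximate implicants of the target.

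## 1. Introduction

In the *evolvability* framework of Valiant (2009), a hypothesis receives a single kind of feedback: an estimate of how often it agrees with an ideal function $f$. Feldman (2008) showed that evolution has exactly the power of *correlational statistical queries*. A mechanism therefore observes the target and the distribution only through their product, the signed measure $f(x)D(x)$.

If $D$ is known, it can be divided out, and every statistical query algorithm becomes available. If $D$ is arbitrary, even conjunctions are not evolvable (Feldman, 2011). Diochnos (2021) studied the ground between these extremes. His mechanism evolves monotone conjunctions with one setup for a range of Bernoulli$(p)^n$ distributions, and he asked about broader sets of distributions and other concept classes.

**Importance of the Problem and Motivation.** Conjunctions are studied largely as a step towards formulae in disjunctive normal form (DNF), and Bernoulli$(p)^n$ distributions as a step towards product distributions. A uniform setup matters because a mechanism that is handed the statistics of its environment leaves unexplained how they were acquired.

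One unknown parameter can be found by trying every value on a grid. With $n$ parameters this is impossible, and a new difficulty appears. A variable may correlate with the target because it is relevant or because it is biased, and its correlation does not say which.

**Brief Overview of Contributions.** We show that DNF formulae evolve with a uniform setup under smoothed product distributions. The resources are almost polynomial for formulae of polynomial size, and polynomial for width $O(\log n/\log\log n)$.

### 1.1 Models Related to Our Work

#### 1.1.1 Evolvability

We encode TRUE by $1$ and FALSE by $-1$. The *performance* of $h$ on a target $f:\{0,1\}^n\to\{-1,1\}$ is

$$\mathrm{Perf}_D(h,f)=\mathbf E_{x\sim D}[h(x)f(x)]=1-2\Pr[h(x)\ne f(x)].$$

In each generation a mutator proposes neighbors of the current hypothesis, and their performances are estimated from samples. A neighbor that gains more than a tolerance is selected if there is one. Otherwise a neutral neighbor is selected. Full definitions are given by Valiant (2009). Following Feldman (2008), we allow randomized Boolean hypotheses.

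By the *resources* of a mechanism we mean its number of generations, neighborhood size, sample size, inverse tolerance and computation time.

#### 1.1.2 Correlational Statistical Queries

A *correlational statistical query* (CSQ) consists of a function $\varphi:\{0,1\}^n\to[-1,1]$ and a tolerance. The answer is any number within the tolerance of $\mathbf E_D[f\varphi]$ (Bshouty & Feldman, 2002). The *cost* of a CSQ algorithm is a common bound on its running time, its inverse tolerances, and the time needed to evaluate its queries and its output.

We use Feldman's simulation in the following form. Kanade, Valiant and Vaughan (2010, Section 5) present it with explicit parameters.

**Proposition 1** (Feldman, 2008)**.** *From a deterministic CSQ algorithm of cost $M$, and with no further information about the target or the distribution, one can build an evolutionary mechanism with resources $\mathrm{poly}(n,M,1/\varepsilon)$ and the following property. Suppose that on a pair $(f,D)$ the algorithm achieves performance at least $1-\varepsilon/4$ for all valid answers. Then on this pair the mechanism, from any initial representation, reaches performance at least $1-\varepsilon$ with probability at least $1-\varepsilon$.*

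#### 1.1.3 Smoothed Product Distributions

For $p\in(0,1)^n$, let $\mathcal B_p$ be the product distribution with $\Pr[x_i=1]=p_i$. Fix a rational constant $\alpha\in(0,1/4]$. In the model of Kalai and Teng (2008), an adversary chooses the target and a vector $\bar p\in[2\alpha,1-2\alpha]^n$. The distribution is then $\mathcal B_p$, where

$$p=\bar p+\Delta,\qquad \Delta\text{ uniform in }[-\alpha,\alpha]^n .$$

We call such a $p$ *$\alpha$-smoothed*. The perturbation is drawn once. Our mechanisms know $\alpha$, but neither $\bar p$ nor $p$.

### 1.2 Related Work

Monotone conjunctions evolve by simple mechanisms under the uniform distribution (Valiant, 2009; Diochnos & Turán, 2009) and under Bernoulli$(p)^n$ distributions (Diochnos, 2016, 2021). Under general product distributions the swapping mechanism has local optima (Diochnos & Turán, 2009).

Some restriction on the product distribution is necessary for DNFs. Under the uniform distribution, parities of $q$ variables, which are DNFs of width $q$, have statistical query complexity $(n/q)^{\Omega(q)}$ (Blum et al., 1994). Foroughmand-Araabi and Goliaei (2026) show that monotone DNFs are not evolvable under that distribution either.

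The closest positive results are those of Kalai and Teng (2008) for decision trees and of Kalai, Samorodnitsky and Teng (2009) for DNFs; see also Feldman (2012). Their algorithms run in polynomial time under smoothed product distributions. They work in the Fourier basis of $\mathcal B_p$ and obtain $p$ from unlabeled examples. Thus they lead to evolvability when $p$ is supplied to the mechanism (Feldman, 2008), or when the loss is changed to the quadratic loss (Feldman, 2009). With Boolean loss and unknown $p$, their first step is unavailable. We know of no earlier result for DNFs in this setting that avoids enumerating all short conjunctions.

With membership queries under the uniform distribution, running times of the form $n^{O(\log\log n)}$ appear in the work of Mansour (1995) on DNFs and of Blanc, Lange, Qiao and Tan (2021) on decision trees. The latter branch on influential variables, and our search follows the same principle. Alman, Nadimpalli, Patel and Servedio (2025) use membership queries to produce, in quasi-polynomial time, a list containing a term of a DNF.

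### 1.3 Bringing the Different Models Together

The argument has three steps.

First, the ratios $\mathbf E[fx_i]/\mathbf E[f]$ give a rough guess $\nu$ for $p$. The guess may be wrong by a constant in many coordinates. Smoothing bounds its Euclidean error independently of $n$.

Second, we find the large coefficients $\mathbf E[f\prod_{i\in S}(x_i-\nu_i)]$. The argument of Kalai and Teng does not apply to them, because $\nu$ depends on the perturbation. We apply it instead to the quantities

$$\mathbf E\Big[f(x)f(x')\prod_{i\in U}(x_i-x_i')\Big],$$

where $x$ and $x'$ are independent. These can be computed from correlational queries, and they do not involve $\nu$. The large coefficients are then recovered by taking unions of the sets found.

Third, we grow conjunctions towards the terms of the target. On a term, the signed measure is a product measure. Suppose that on part of a term it is still visibly not a product. Then the missing variables must account for a substantial share of the discrepancy. This leaves few candidates for the next literals.

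### 1.4 Contributions

In the two statements below, $p$ is $\alpha$-smoothed and unknown, and $\gamma>0$ is any constant.

**Theorem 1** (Informal Version of Theorem 4)**.** *One mechanism evolves every $s$-term DNF to accuracy $\varepsilon$, for all but a $\gamma$ fraction of the perturbations, with resources $\mathrm{poly}(n)\cdot(s/\varepsilon)^{O(\log\log(s/\varepsilon))}$.*

**Theorem 2** (Informal Version of Theorem 5)**.** *One mechanism evolves every DNF of width $O(\log n/\log\log n)$ to accuracy $\varepsilon$, for all but a $\gamma$ fraction of the perturbations, with resources $\mathrm{poly}(n,1/\varepsilon)$.*

The exceptional perturbations may depend on the target. Theorem 1 covers decision trees with $s$ leaves, and both theorems hold for CNFs by negating the target. The query algorithm behind Theorem 1 returns a DNF with $O(s\log(2/\varepsilon))$ terms. The smoothed learners cited above do not return DNFs.

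Three limitations should be stated. For general DNFs of polynomial size we obtain $n^{O(\log\log n)}$, which is not polynomial. The exponent grows with $\log(1/\gamma)$. Finally, our mutators come from Proposition 1, and we make no claim about the (1+1) EA.

## 2. Preliminaries

Expectations over $x$ are taken under $\mathcal B_p$, where $p\in[\alpha,1-\alpha]^n$. The letter $C$ and the $O(\cdot)$ notation stand for constants that depend only on $\alpha$. For a vector $y$ we write $y^S=\prod_{i\in S}y_i$.

A conjunction $Q$ is a consistent set of literals. It has variables $\mathrm{var}(Q)$ and indicator $1_Q$. It is an *implicant* if $f=1$ wherever $Q$ holds. Following Diochnos (2021), we call the bound $q\ge1$ on the length of our conjunctions the *frontier*.

**Definition 1** (Certified Target)**.** *The target is $q$-certified if every conjunction $Q$ with $\mathbf E[f\mid Q]>0$ can be extended to an implicant by adding at most $q$ literals.*

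**Lemma 1** (DNFs are Certified)**.** *A DNF is $q$-certified if it has width at most $q$, or if it has at most $s$ terms and $s(1-\alpha)^q\le1/2$.*

*Proof.* Suppose that $Q$ has no such extension. Then every term consistent with $Q$ has more than $q$ literals outside $Q$. So $\Pr[f=1\mid Q]$ is $0$ in the first case and at most $s(1-\alpha)^q$ in the second. In both cases $\mathbf E[f\mid Q]\le0$. □

Let $F(z)=\mathbf E_{\mathcal B_z}[f]$, a multilinear polynomial in $z$. Write $F_S=\partial_SF$, where $\partial_S$ differentiates once in each variable of $S$. Put $v_i=p_i(1-p_i)\in[\alpha/2,1/4]$. The Fourier expansion under $\mathcal B_p$ gives

$$\mathbf E[f\,(x-p)^S]=v^SF_S(p),\qquad \sum_Sv^SF_S(p)^2=1. \tag{1}$$

For a *center* $\nu\in[\alpha,1-\alpha]^n$, the *coefficients* of the target are

$$a(S)=\mathbf E[f\,(x-\nu)^S].$$

Each of them is a correlational query, and $a(\emptyset)=F(p)$.

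Let $x'$ be an independent copy of $x$. For disjoint sets $U,W$ define

$$b(U,W)=\mathbf E\big[f(x)f(x')\,(x-x')^U(x+x'-2p)^W\big],\qquad H_U=\sum_{S\subseteq U}(-1)^{|S|}F_SF_{U\setminus S}.$$

The polynomial $H_U$ is a bilinear derivative in the sense of Hirota (2004). For $|U|=2$ it is twice the commutator of Shpilka and Volkovich (2010). We have

$$b(U,W)=v^{U\cup W}\,\partial_WH_U(p),\qquad \sum_{U,W}b(U,W)^2\le1. \tag{2}$$

The first relation follows from (1) and the product rule. The second is Bessel's inequality, since $1$, $x_i-x_i'$ and $x_i+x_i'-2p_i$ are orthogonal and have norm at most $1$.

For $U\subseteq V$, expanding $\mathbf E[f(x)f(x')(x-x')^U(x+x'-2\nu)^{V\setminus U}]$ in two ways gives

$$\sum_{S\subseteq V}(-1)^{|S\cap U|}a(S)\,a(V\setminus S)=\sum_{W\subseteq V\setminus U}(2p-2\nu)^{V\setminus(U\cup W)}\,b(U,W). \tag{3}$$

The case $V=U$ shows that $b(U,\emptyset)$ can be estimated from $2^{|U|}$ queries.

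### 2.1 The Algorithm

The inputs are $n$, the frontier $q$, an integer precision $m\ge q$, and $\gamma\in(0,1/2]$. For a sufficiently large constant $C_0=C_0(\alpha)$, set

$$L=\lceil(C_0m/\gamma)^{C_0}\rceil,\qquad d=26m,\qquad \lambda=L^{-7m},\qquad \kappa=L^{-12m}.$$

In particular $L\ge d$ and $L\ge8\alpha^{-5}$.

Consider a conjunction $Q$ with $|Q|\le q$ and a variable $i\notin\mathrm{var}(Q)$. For $t\in[\alpha,1-\alpha]$ we define two vectors, indexed by the sets $S$ that avoid $\mathrm{var}(Q)\cup\{i\}$:

$$A(S)=L^{-2|S|}\,\mathbf E[f1_Q(x-\nu)^S],\qquad Z_t(S)=L^{-2|S|}\,\mathbf E[f1_Q(x_i-t)(x-\nu)^S].$$

They satisfy $Z_t=Z_{\nu_i}+(\nu_i-t)A$.

For such a vector $B$, let $\|B\|$ be its $\ell_4$ norm. Let $\|B\|_J$ be the $\ell_4$ norm of the entries with $S\supseteq J$. A nonempty set $J$ is *prominent* for $B$ if

$$\|B\|_J>L^{-4|J|}\|B\|.$$

Lemma 7 will supply sparse approximations $\tilde A$ and $\tilde Z_t=\tilde Z_{\nu_i}+(\nu_i-t)\tilde A$, together with a value $t^*\in[\alpha,1-\alpha]$, such that

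$$\|\tilde Z_t-Z_t\|\le\kappa\quad\text{and}\quad\|\tilde Z_{t^*}\|\le\|\tilde Z_t\|+\kappa\qquad\text{for all }t\in[\alpha,1-\alpha]. \tag{4}$$

The variable $i$ is *inert* at $Q$ if $\|\tilde Z_{t^*}\|\le\lambda$. Informally, inside $Q$ it then looks like an irrelevant variable of bias $t^*$.

**Algorithm 1:** Search for approximate implicants.

1. For each $i$, estimate $\mathbf E[fx_i]/\mathbf E[f]$ within $1/n$. Let $\nu_i$ be the point of $[\alpha,1-\alpha]$ nearest to the estimate.
2. List the large coefficients $a(S)$ as in Lemma 6.
3. Put the empty conjunction on a stack. While the stack is nonempty, remove a conjunction $Q$ and test every variable outside $\mathrm{var}(Q)$ for inertness.
   - If all are inert, query $\mathbf E[f1_Q]$ with tolerance $\alpha^q/4$. Output $Q$ if the answer is at least $\alpha^q/2$.
   - Otherwise take the first variable $i$ that is not inert. Consider the set $J=\{i\}$ and every set $J$ that is prominent for $\tilde A$ or for $\tilde Z_{t^*}$. For each of them with $|Q|+|J|\le q$, push the $2^{|J|}$ extensions of $Q$ by literals on $J$.

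The algorithm is stopped if it exceeds the cost bound of Theorem 3.

## 3. Foundations for Evolvability

This section contains all our uses of smoothing. We write $|\cdot|$ for the Euclidean norm. The first lemma adapts an inequality of Kalai and Teng (2008) for multilinear polynomials.

**Lemma 2** (Small Values are Rare)**.** *Let $P$ be a polynomial in $k$ variables, of degree at most two in each, with a coefficient of absolute value at least $y>0$. If $\Delta$ is uniform in $[-\alpha,\alpha]^k$, then $\Pr[|P(\Delta)|\le u]\le C^k(u/y)^{1/4}$ for every $u>0$.*

*Proof.* By Markov's inequality it suffices to show that $\mathbf E|P|^{-1/4}\le C^ky^{-1/4}$.

For $k=1$, factor $P(z)=M\prod_j\frac{z-z_j}{\max(1,|z_j|)}$ over $\mathbb C$. There are at most two factors, and $|M|\ge y/2$. On $[-\alpha,\alpha]$, a factor has modulus at least $1/2$ if $|z_j|\ge2$, and at least $|z-\mathrm{Re}\,z_j|/2$ otherwise. Its moment of order $-1/2$ is therefore at most $C$, and Cauchy–Schwarz gives the claim.

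For larger $k$, let $e$ be the exponent of $z_k$ in the given monomial, and let $P_e$ be the coefficient of $z_k^e$ in $P$. Integrating over $z_k$ gives at most $C|P_e|^{-1/4}$. Now apply induction to $P_e$. □

For Gaussian inputs, the next lemma is known from the work of Kelley and Meka (2022), and the rotation method goes back to Kane (2011). On the cube, the coordinates near a face need an extra step.

**Lemma 3** (Slow Growth on the Cube)**.** *Let $P:\mathbb R^n\to\mathbb R^N$ be a polynomial map of degree at most $D$, where $D\ge1$. Let $X$ be uniform in $[-1,1]^n$ and let $0<\eta<1$. With probability at least $1-\eta$,*

$$|\nabla P(X)|\le CD^4\eta^{-2}\,|P(X)|.$$

*Proof.* Put $\beta=\eta/(52D)$ and $h=\beta/(20D)$.

**One variable.** Let $g\not\equiv0$ be a real trigonometric polynomial of degree at most $D$. Then $e^{\mathrm iD\theta}g(\theta)$ is a polynomial in $e^{\mathrm i\theta}$ with at most $2D$ roots. For uniform $\theta$, except with probability $D\beta$, every root is at distance at least $\beta$ from $e^{\mathrm i\theta}$. In that case $|g'/g|\le D+4D/\beta\le5D/\beta$ on $[\theta,\theta+h]$, and so

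$$|g'(\theta)|\le(5D/\beta)\,|g(\theta)|,\qquad |g(\theta+h)-g(\theta)|\le|g(\theta)|/2. \tag{5}$$

If $g$ is vector-valued, each inequality in (5) fails with probability at most $2D\beta$. To see this, project $g$ on a standard Gaussian vector $\xi$. If $|y|>|y'|$, then $\langle\xi,y-y'\rangle$ and $\langle\xi,y+y'\rangle$ are positively correlated. Hence $|\langle\xi,y\rangle|>|\langle\xi,y'\rangle|$ with probability at least $1/2$, so a failure survives the projection at least half of the time.

**Rotation.** Independently for each $i$, let $X_i,Y_i$ be two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. Put $X(\theta)=X\cos\theta+Y\sin\theta$. This process is stationary, and each $X(\theta)$ is uniform in $[-1,1]^n$. So the probability bounds for (5) hold at any fixed $\theta$, both for $g=P(X(\cdot))$ and for $G=(\nabla P)(X(\cdot))$.

Let $G_i$ be the part of $G$ that comes from $\partial_iP$, and put

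$$\Gamma(\theta)^2=\sum_i(1-X_i(\theta)^2)\,|G_i(\theta)|^2.$$

We have $g'(0)=\sum_iY_iG_i(0)$. Given $X$, the $Y_i$ are independent and symmetric, with variance $(1-X_i^2)/2$ and kurtosis $3/2$. So $|g'(0)|^2$ has conditional mean $\Gamma(0)^2/2$, and its conditional second moment is at most three times the square of this mean.

By the Paley–Zygmund inequality, $|g'(0)|\ge\Gamma(0)/2$ with conditional probability at least $1/12$. Therefore, at any fixed $\theta$ and except with probability $24D\beta$,

$$\Gamma(\theta)\le(10D/\beta)\,|g(\theta)|. \tag{6}$$

**The faces.** Except with probability $52D\beta=\eta$, (6) holds at $0$ and at $h$, and the second inequality of (5) holds at $0$ for $g$ and for $G$.

Each $X_i(\theta)$ has the form $r\cos(\theta-\phi)$ with $r\le1$. Thus $1-X_i(\theta)^2\ge\sin^2(h/2)\ge h^2/9$ for at least one $\theta\in\{0,h\}$. Splitting the coordinates accordingly gives

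$$|G(0)|\le\frac3h\big(\Gamma(0)+\Gamma(h)\big)+|G(h)-G(0)|\le\frac{75D}{h\beta}|g(0)|+\frac12|G(0)|.$$

Hence $|G(0)|\le3000(D/\beta)^2|g(0)|$. □

**Definition 2** (Good Environment)**.** *The vector $p$ is good for $f$ if the following hold.*

- **(G1)** $|F(p)|\ge L^{-m}$.
- **(G2)** $\sum_{|S|=j}F_S(p)^2\le(L/2)^{2j}F(p)^2$ *for every $j$.*
- **(G3)** *If $U,W$ are disjoint, $|U\cup W|\le d$ and $|b(U,W)|\ge L^{-6d}$, then $|b(U,\emptyset)|\ge L^{-55d}$.*

**Lemma 4** (Most Environments are Good)**.** *If $f$ has an implicant of length at most $q$, then an $\alpha$-smoothed $p$ is good for $f$ with probability at least $1-\gamma$.*

*Proof.* We discard four events, each of probability at most $\gamma/4$.

**(G1).** Fix $\Delta$ outside the variables of the implicant. As a multilinear polynomial in the remaining perturbations, $F$ takes the value $1$ at a point with coordinates in $[-1,1]$. So it has a coefficient of absolute value at least $2^{-q}$. By Lemma 2, except with probability $\gamma/4$,

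$$|F(p)|\ge\beta_0:=\gamma^4C^{-q}\ge L^{-m}.$$

**(G2).** For $j\ge q$, the claim follows from $|F(p)|\ge\beta_0$, because (1) bounds the left side by $(2/\alpha)^j$.

For smaller $j$, let $P$ be the part of degree at most $D$ of $F(\bar p+\Delta)=\sum_VF_V(\bar p)\Delta^V$. Using (1) at $\bar p$, where $\bar p_i(1-\bar p_i)\ge\alpha$, we get

$$\mathbf E_\Delta\sum_{|S|=j}(F_S-\partial_SP)^2=\sum_{|V|>D}\binom{|V|}{j}\Big(\frac{\alpha^2}3\Big)^{|V|-j}F_V(\bar p)^2\le\Big(\frac3{\alpha^2}\Big)^j6^{-D}.$$

Take $D=\lceil C(q+\log(1/\gamma))\rceil$. Except with probability $\gamma/4$, the sum $\sum_{|S|=j}(F_S-\partial_SP)^2$ is at most $\beta_0^2$ for every $j\le q$.

Apply Lemma 3, rescaled by $\alpha$ and with $\eta=\gamma/(4q)$, to each map $P_j=(\partial_SP)_{|S|=j}$ with $j<q$. Since $|P_{j+1}|\le|\nabla P_j|$, we obtain $|P_j|\le R^j|P|$ for all $j\le q$, where $R=(Cq/\gamma)^C$. Also $|P|\le2|F(p)|$. Thus $(F_S(p))_{|S|=j}$ has norm at most $3R^j|F(p)|$. This gives (G2) for $1\le j\le q$, and the case $j=0$ is trivial.

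**(G3).** Write $\tau=L^{-6d}$, so that $L^{-55d}=L^{-d}\tau^9$. Fix $U$ and $W$, and condition on $\Delta$ outside $W$. Then $H_U$ has degree at most two in each remaining variable, and $\partial_WH_U$ is multilinear in them. Let $y_{U,W}$ be the largest absolute value of a coefficient of $\partial_WH_U$. It depends only on $\Delta$ outside $W$.

Multilinear monomials in $\Delta$ are orthogonal, so $y_{U,W}^2$ is at most $C^d$ times the conditional mean of $(\partial_WH_U)^2$. By (2), summing over $|U\cup W|\le d$,

$$\sum_{U,W}\mathbf E\,y_{U,W}^2\le C^d,\qquad\text{and hence}\qquad\sum_{U,W}\Pr[y_{U,W}\ge2^{-d}\tau]\le C^d\tau^{-2}.$$

The event $|b(U,W)|\ge\tau$ implies $y_{U,W}\ge2^{-d}\tau$. When the latter holds, $H_U$ has a coefficient of absolute value at least $4^{-d}\tau$. By (2) and Lemma 2, the conditional probability that $|b(U,\emptyset)|<L^{-d}\tau^9$ is then at most $C^dL^{-d/4}\tau^2$. Altogether (G3) fails with probability at most $C^dL^{-d/4}\le\gamma/4$. □

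## 4. Analysis of the Algorithm

Until Theorem 3 we assume that $p$ is good. The arguments are deterministic and hold for all valid answers to the queries.

### 4.1 Finding the Large Coefficients

**Lemma 5** (The Center)**.** *Step 1 has cost $\mathrm{poly}(n)L^{O(m)}$. For every set $S$, every $j$ and every $g:\{0,1\}^n\to[-1,1]$, the resulting center satisfies*

$$|a(S)|\le L^{|S|}|a(\emptyset)|,\qquad\sum_{|S|=j}\mathbf E[g\,(x-\nu)^S]^2\le L^{2j}. \tag{7}$$

*Proof.* The cost follows from (G1). By (1),

$$\mathbf E[fx_i]/\mathbf E[f]=p_i+v_iF_{\{i\}}(p)/F(p).$$

So (G2) gives $|p-\nu|\le L/8+1\le L/2$. Now expand

$$\mathbf E[g(x-\nu)^S]=\sum_{U\subseteq S}(p-\nu)^{S\setminus U}\,\mathbf E[g(x-p)^U].$$

For $g=f$, (1) and (G2) bound the absolute value of this sum by $(1+L/2)^{|S|}|a(\emptyset)|$. This proves the first inequality. For general $g$, Cauchy–Schwarz and Bessel's inequality bound the sum of squares in (7) by

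$$2^j\sum_{|U|\le j}\mathbf E[g(x-p)^U]^2\,(L/2)^{2(j-|U|)}\le L^{2j}.\qquad\square$$

**Lemma 6** (Listing the Coefficients)**.** *At cost $\mathrm{poly}(n)L^{O(m)}$ one can compute a list of $L^{O(m)}$ sets, each of size at most $d$, that contains every $S$ with $|S|\le d$ and $|a(S)|\ge L^{-d}$.*

*Proof.* We always list $\emptyset$. For $1\le|S|\le d$ put

$$w(S)=\frac{|a(S)|}{|a(\emptyset)|\;|S|!\;d^{|S|-1}L^{|S|}}.$$

By (7), $w(S)\le1$. Call $S$ *heavy* if $w(S)\ge L^{-4d}$. Every nonempty set that we must list is heavy. Call $V$ *primitive* if $w(V)\ge w(S)w(V\setminus S)$ whenever $\emptyset\ne S\subsetneq V$.

**Primitive sets.** Let $V$ be heavy and primitive. For $\emptyset\ne S\subsetneq V$, primitivity says that

$$|a(S)a(V\setminus S)|\le\frac{|a(\emptyset)a(V)|}{d\binom{|V|}{|S|}}.$$

These bounds sum to less than $|a(\emptyset)a(V)|$.

Let $U\subseteq V$ have even size. On the left side of (3), the terms $S=\emptyset$ and $S=V$ both equal $a(\emptyset)a(V)$. So the left side has absolute value at least $|a(\emptyset)a(V)|\ge L^{-4d-2m}$. The multipliers on the right side have absolute values summing to at most $3^d$. Hence $|b(U,W)|\ge L^{-6d}$ for some $W\subseteq V\setminus U$. By (G3),

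$$|b(U,\emptyset)|\ge L^{-55d}\quad\text{for every }U\subseteq V\text{ of even size.} \tag{8}$$

**First pass.** Start from $\emptyset$ and add two variables at a time, up to size $d$. Estimate $|b(U,\emptyset)|$ within $L^{-55d}/4$, and retain $U$ if the estimate is at least $L^{-55d}/2$. By (2), only $L^{O(m)}$ sets are retained. By (8), every heavy primitive set is a retained set, possibly with one more variable.

**Second pass.** Proceed by increasing size, up to $d$. The candidates are the nonempty sets just described and the disjoint unions of two sets already accepted in this pass. Estimate $w$ within $L^{-4d}/4$, and accept a candidate if the estimate is at least $L^{-4d}/2$.

If $V$ is heavy and not primitive, then $w(V)<w(S)w(V\setminus S)$ for some $S$. Since $w\le1$, both parts are heavy. By induction on size, every heavy set is accepted.

An accepted set has $|a(S)|\ge L^{-4d-m}/4$, so by (7) there are $L^{O(m)}$ of them. By (3) and (G1), queries of tolerance $L^{-O(m)}$ suffice for both passes. □

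**Lemma 7** (Sparse Approximations)**.** *For $|Q|\le q$ and $i\notin\mathrm{var}(Q)$, one can compute $\tilde A$, $\tilde Z_{\nu_i}$ and $t^*$ satisfying (4) at cost $\mathrm{poly}(n)L^{O(m)}$. The two vectors are supported on $L^{O(m)}$ sets of size at most $d$.*

*Proof.* Let $B$ be $A$ or $Z_{\nu_i}$. By (7), $\sum_{|S|=j}B(S)^2\le L^{-2j}$. So $B$ has Euclidean norm at most $2$, and an entry with $|B(S)|>L^{-25m}$ must have $|S|<25m$.

The indicator of a literal is $\nu_j+(x_j-\nu_j)$ or $(1-\nu_j)-(x_j-\nu_j)$. Hence $B(S)$ is a combination of at most $2^q$ coefficients $a(S')$, where $S\subseteq S'\subseteq S\cup\mathrm{var}(Q)\cup\{i\}$, with multipliers of absolute value at most $1$. It follows that every $S$ with $|B(S)|>L^{-25m}$ is a subset of a set listed in Lemma 6.

Estimate the entries indexed by subsets of listed sets, with total $\ell_4$ error at most $\kappa/4$. Set all other entries to zero. The omitted entries have $\ell_4$ norm at most $(4L^{-50m})^{1/4}\le\kappa/4$. Each vector is thus approximated within $\kappa/2$, which gives the first part of (4).

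Since $\|\tilde A\|\le3$, minimizing $\|\tilde Z_t\|$ over a grid of mesh $\kappa/3$ gives the second part. □

### 4.2 Convergence

The next lemma shows that the search can always move towards an implicant until every variable is inert.

**Lemma 8** (Progress towards an Implicant)**.** *Let $T$ be an implicant with $|T|\le q$, let $Q\subseteq T$, and suppose that $i\notin\mathrm{var}(Q)$ is not inert at $Q$. Put $K=\mathrm{var}(T)\setminus\mathrm{var}(Q)$. Then either $i\in K$, or some nonempty $J\subseteq K$ is prominent for $\tilde A$ or for $\tilde Z_{t^*}$.*

*Proof.* Suppose that $i\notin K$. Write $Z=Z_{p_i}$ and $\tilde Z=\tilde Z_{p_i}$. Since $f=1$ on $T$ and $x_i$ is independent of the other variables,

$$\mathbf E[f1_T(x_i-p_i)(x-\nu)^S]=0\qquad\text{whenever $S$ avoids }\mathrm{var}(T)\cup\{i\}.$$

The function $1_T$ is a positive multiple of $1_Q\prod_{j\in K}(1+u_j(x_j-\nu_j))$, where $u_j$ is $1/\nu_j$ or $-1/(1-\nu_j)$. For these sets $S$ we therefore have

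$$Z(S)=-\sum_{\emptyset\ne J\subseteq K}u^JL^{2|J|}Z(S\cup J).$$

The remaining entries of $Z$ are indexed by sets that meet $K$, and their norm is at most $\sum_{j\in K}\|Z\|_{\{j\}}$. Since $|u_j|\le1/\alpha$, the triangle inequality gives

$$\|Z\|\le\sum_{\emptyset\ne J\subseteq K}L^{3|J|}\|Z\|_J.$$

By (4), the same holds for $\tilde Z$ with an additive error of at most $\kappa(1+L^3)^q\le\lambda/4$. As $i$ is not inert, (4) also gives $\|\tilde Z\|\ge\|\tilde Z_{t^*}\|/2>\lambda/2$. Hence

$$0<\tfrac12\|\tilde Z\|\le\sum_{\emptyset\ne J\subseteq K}L^{3|J|}\|\tilde Z\|_J. \tag{9}$$

Assume that no $J\subseteq K$ is prominent for either vector. The difference $\tilde Z-\tilde Z_{t^*}$ is a multiple of $\tilde A$, so

$$\|\tilde Z\|_J\le L^{-4|J|}\big(\|\tilde Z_{t^*}\|+\|\tilde Z-\tilde Z_{t^*}\|\big)\le5L^{-4|J|}\|\tilde Z\|.$$

The right side of (9) is then at most $5((1+1/L)^q-1)\|\tilde Z\|$. This is less than $\|\tilde Z\|/2$ because $L\ge26q$, a contradiction. □

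A signed measure can look like a product measure even when the target is far from constant. For certified targets, the next lemma excludes this at the conjunctions that matter to us.

**Lemma 9** (Inert Variables Give an Approximate Implicant)**.** *Let $f$ be $q$-certified and let $|Q|\le q$. Suppose that all variables outside $\mathrm{var}(Q)$ are inert at $Q$, and that $Q$ extends to an implicant by at most $q$ literals. Then $\Pr[f=-1\mid Q]\le L^{-m}$.*

*Proof.* Write $\Phi(\sigma)=\mathbf E[f\mid Q\wedge\sigma]$ and $\zeta=L^{5q}\lambda$. Fix a literal $\ell$ on a variable $i\notin\mathrm{var}(Q)$. Let $\sigma$ be a conjunction of at most $2q$ literals that avoids $\mathrm{var}(Q)\cup\{i\}$. Inertness and (4) give $\|Z_{t^*}\|\le2\lambda$. Expanding $1_\sigma$ around $\nu$, we obtain

$$\big|\mathbf E[f1_Q1_\sigma(x_i-t^*)]\big|\le4^qL^{4q}\cdot2\lambda.$$

The expectation on the left equals

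$$\Pr[Q\wedge\sigma]\cdot\big(p_i(1-t^*)\,\Phi(\sigma\wedge x_i)-(1-p_i)t^*\,\Phi(\sigma\wedge\bar x_i)\big).$$

The probability is at least $\alpha^{3q}$, and both multipliers lie in $[\alpha^2,1]$. So there is a number $r_\ell\ge\alpha^2$, independent of $\sigma$, such that

$$|\Phi(\sigma\wedge\bar\ell)-r_\ell\,\Phi(\sigma\wedge\ell)|\le\zeta. \tag{10}$$

Let $Q\wedge T'$ be an implicant, where $T'$ has at most $q$ literals, all on new variables. Take $\ell\in T'$ and put $\sigma_0=T'\setminus\{\ell\}$. By (10),

$$\Phi(\sigma_0\wedge\bar\ell)\ge\alpha^2-\zeta>0.$$

Since $f$ is $q$-certified, $Q\wedge\sigma_0\wedge\bar\ell\wedge\sigma_1$ is an implicant for some $\sigma_1$ with at most $q$ literals on further variables. For $\sigma=\sigma_0\wedge\sigma_1$, both values of $\Phi$ in (10) equal $1$. Therefore $|1-r_\ell|\le\zeta$.

Applying (10) once more, flipping one bit of any assignment to $\mathrm{var}(T')$ changes $\Phi$ by at most $2\zeta$. Since $\Phi(T')=1$, every such assignment has $\Phi\ge1-2q\zeta$. Averaging over the assignments gives $\Pr[f=-1\mid Q]\le q\zeta\le L^{-m}$. □

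### 4.3 Complexity

**Theorem 3** (Finding Approximate Implicants)**.** *Suppose that $f$ has an implicant of length at most $q$ and is $q$-certified for every $p\in[\alpha,1-\alpha]^n$. Let $p$ be $\alpha$-smoothed. With probability at least $1-\gamma$ over $p$, the following holds for all valid answers to the queries. Algorithm 1 has cost $\mathrm{poly}(n)(m/\gamma)^{O(m)}$, and it outputs at most $L^{19q}$ conjunctions of length at most $q$, such that:*

1. *every output $Q$ satisfies $\Pr[f=-1\mid Q]\le L^{-m}$;*
2. *every implicant $T$ with $|T|\le q$ satisfies $Q\subseteq T$ for some output $Q$.*

*Proof.* By Lemma 4 we may assume that $p$ is good.

**Cost.** A vector $B$ supported on sets of size at most $d$ satisfies

$$\sum_{|J|=j}\|B\|_J^4\le d^j\|B\|^4.$$

So at most $L^{17j}$ sets of size $j$ are prominent for $B$. They can be found by examining the subsets of the sets in its support.

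A conjunction thus has at most $2^j(2L^{17j}+1)\le L^{18j}$ children that add $j$ literals. An integer $k$ has at most $2^k$ compositions, so the search visits at most

$$\sum_{k=0}^q2^kL^{18k}\le L^{19q}$$

conjunctions. Lemmas 5, 6 and 7 now bound the cost by $\mathrm{poly}(n)L^{O(m)}=\mathrm{poly}(n)(m/\gamma)^{O(m)}$.

**Claim 1.** An output $Q$ has $\mathbf E[f\mid Q]>0$. By Definition 1 it extends to an implicant by at most $q$ literals, and Lemma 9 applies.

**Claim 2.** Let $Q$ be a longest visited conjunction contained in $T$. If some variable were not inert at $Q$, Lemma 8 would give a longer one. So Lemma 9 applies, and

$$\mathbf E[f1_Q]\ge\alpha^q(1-2L^{-m})\ge3\alpha^q/4.$$

Hence $Q$ is output. □

## 5. Uniform Setup

Algorithm 1 uses neither $p$ nor $\bar p$. It remains to assemble its output into a hypothesis. In both theorems below, $\varepsilon\in(0,1)$, $\gamma\in(0,1/2]$, and the target and $\bar p$ are fixed before the perturbation is drawn.

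**Theorem 4** (Evolution of DNFs of Bounded Size)**.** *Let $q=\lceil\alpha^{-1}\ln(16s/\varepsilon)\rceil$. There are a CSQ algorithm and an evolutionary mechanism, depending only on $n,s,\varepsilon,\alpha,\gamma$, with cost and resources $\mathrm{poly}(n)(q/\gamma)^{O(q)}$, such that the following holds. For every DNF $f$ with at most $s$ terms, with probability at least $1-\gamma$ over an $\alpha$-smoothed $p$:*

1. *the algorithm returns a DNF $h$ with at most $\lceil s\ln(16/\varepsilon)\rceil$ terms and $\mathrm{Perf}_{\mathcal B_p}(h,f)\ge1-\varepsilon$;*
2. *the mechanism, from any initial representation, reaches performance at least $1-\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* The terms longer than $q$ have total probability at most $s(1-\alpha)^q\le\varepsilon/16$.

First query the performance of FALSE with tolerance $\varepsilon/4$. If the answer is at least $1-\varepsilon/2$, return FALSE, which is then accurate enough. Otherwise $f$ has a term of length at most $q$. By Lemma 1, Theorem 3 applies. We use it with $m=q$, so that

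$$\eta:=L^{-q}\le\big(\varepsilon/(16s)\big)^4.$$

Start with $h=$ FALSE and perform $r=\lceil s\ln(16/\varepsilon)\rceil$ rounds. In each round, query $\mathbf E[f1_Q1_{h=-1}]$ with tolerance $\varepsilon/(64s)$ for every output $Q$. Replace $h$ by $h\vee Q$ for a conjunction with the largest answer.

Let $u=\Pr[f=1,\,h=-1]$ at the start of a round. By Theorem 3, at most $s$ outputs cover all the terms of length at most $q$. For one of them, the queried expectation is at least $(u-\varepsilon/16)/s-\eta$. So the chosen conjunction reduces $u$ by at least

$$\frac{u-\varepsilon/16}{s}-\eta-\frac{\varepsilon}{32s}\ge\frac{u-\varepsilon/8}{s}.$$

After $r$ rounds, $u\le\varepsilon/8+\varepsilon/16$. The false positives have probability at most $r\eta\le\varepsilon/16$. The total error is at most $\varepsilon/4$, which proves the first claim. The cost of the rounds is within the stated bound, since $s/\varepsilon\le e^q$.

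For the second claim, apply Proposition 1 to this algorithm run with accuracy $\varepsilon/4$. Use $\gamma/2$ for each of the two claims, so that they hold together. □

For constant $\gamma$ and $s\ge3$, the factor $(q/\gamma)^{O(q)}$ is $(s/\varepsilon)^{O(\log\log(s/\varepsilon))}$. This is Theorem 1.

**Theorem 5** (Evolution of DNFs of Bounded Width)**.** *There is an evolutionary mechanism, depending only on $n,q,\varepsilon,\alpha,\gamma$, with resources $\mathrm{poly}(n,1/\varepsilon)(q/\gamma)^{O(q)}$, such that the following holds. For every DNF of width at most $q$, with probability at least $1-\gamma$ over an $\alpha$-smoothed $p$, the mechanism reaches performance at least $1-\varepsilon$ from any initial representation with probability at least $1-\varepsilon$.*

*The resources are polynomial in $n$ and $1/\varepsilon$ when $q=O(\log n/\log\log n)$ and $\gamma\ge(\log n)^{-O(1)}$.*

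*Proof.* Test FALSE as before. If it is rejected, then $f$ has a term, and Theorem 3 applies by Lemma 1.

Let $m$ be the least integer with $m\ge38q$ and $(m/\gamma)^m\ge4/\varepsilon^2$. Return the disjunction of all the outputs of Algorithm 1. It is true wherever $f$ is true. Its false positives have probability at most

$$L^{19q-m}\le L^{-m/2}\le\varepsilon/2.$$

So its performance is at least $1-\varepsilon$.

By minimality, either $m=38q$ or $((m-1)/\gamma)^{m-1}<4/\varepsilon^2$. In both cases

$$(m/\gamma)^{O(m)}\le\mathrm{poly}(1/\varepsilon)\,(q/\gamma)^{O(q)}.$$

Apply Proposition 1 to this algorithm run with accuracy $\varepsilon/4$. □

## 6. Conclusion

Under smoothed product distributions, DNF formulae of polynomial size evolve in almost polynomial time with Boolean loss and without knowledge of the parameters. The proof separates the target from its environment in two ways. Differences of independent examples cancel the unknown biases, and the terms of the target are recognized as subcubes on which the signed measure factors.

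The main open question is whether all DNFs of polynomial size evolve with polynomial resources in this setting. Both Lemma 6 and the branching in Algorithm 1 lose a factor $q^{O(q)}$. It would also be useful to make the dependence on $1/\gamma$ polynomial. Finally, our search advances by taking unions of sets and by adding several literals at once. Can a mechanism built only from recombination and standard bit mutation achieve the same guarantees?
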